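# A Short Convergence Proof for Learning Nash Equilibrium of Black-Box Games via Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the convergence theorem for ARISE, the Gaussian process algorithm of Han, Zhang and Chen (2024) for finding equilibria from noisy payoff queries. We show that each query has at least a $1/(n+1)$ fraction of the largest posterior standard deviation in the search region, where $n$ is the number of agents. The proof compares the query with a single unilateral deviation. The convergence rate then follows from the chain rule for information gain, without assuming that confidence intervals are nested. A separate short calculation gives the published constant under the published hypotheses, and repairs a factor $n$ lost in the original argument.

## 1 Introduction

A Nash equilibrium (NE) is an action profile at which no agent gains by changing its action alone. In a black-box game, an analyst must find such a profile from costly, noisy evaluations of the utilities. Han et al. (2024) model the utilities by Gaussian processes (GPs) and build a confidence interval for the agents' total gain from deviating. Their algorithm, ARISE, discards profiles that cannot be equilibria and queries the remaining profile with the widest interval. Their main result (Theorem 2 there) says that the $T$-th query is an approximate NE with an explicit error.

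The difficulty is that this interval can be wide at a profile whose utilities are already well known, because it also reflects uncertainty about deviations. Querying such a profile would reveal almost nothing.

**Our Results and Implications.** If the width at a profile came almost entirely from its deviations, one of those deviations would have a wider interval still. ARISE is therefore maximum-variance sampling up to a constant factor (Lemma 1).

The original analysis establishes monotonicity of several families of confidence bounds and sums squared acquisition values for an auxiliary global algorithm. It then repeats the argument on the search region. We track only the posterior variance, which decreases automatically. This gives the rate in a few lines (Theorem 1).

The exact constant takes one more step. In proving their Theorem 1, Han et al. replace $(\sum_i b_i)^2$ by $\sum_i b_i^2$ for $n$ equal numbers $b_i$, and their Theorem 2 inherits this step. The two expressions differ by a factor $n$. We show that the main theorem nevertheless holds with its stated constant (Theorem 2).

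## 2 Related Work

### 2.1 Bayesian optimization for games

Al-Dujaili et al. (2018) and Picheny et al. (2019) use GP surrogates to search for equilibria. Tay et al. (2023) prove a no-regret bound for a different algorithm, which queries either a candidate profile or an optimistic unilateral deviation from it, whichever has larger variance. The comparison point in our Lemma 1 is an optimistic deviation of this kind, although we use it only in the analysis.

Han et al. (2024), building on Zhang et al. (2023), is the closest work and contains the only earlier analysis of ARISE that we know. The intermediate inequality $W\le nw(x)$ in our proof of Lemma 1 is theirs. They attribute it to the maximality of the query without giving a derivation. We derive it and turn it into a bound on the variance throughout the search region.

### 2.2 Other variance-based analyses

The confidence bounds and information-gain method come from Srinivas et al. (2010). Using that method to control the largest remaining variance is standard; see Contal et al. (2013) and Vakili et al. (2021). Kanagawa and Hennig (2019) analyze adaptive Bayesian quadrature by reducing it to approximately greedy variance maximization, and our reduction is in the same spirit. Iwazaki and Takeno (2025) show that the usual variance bound can be improved for small noise. We use an elementary form of this slack to obtain the constant.

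## 3 Preliminaries and Problem Setup

There are $n\ge2$ agents and a finite set $\mathcal X$ of at least two action profiles. Queries and deviations both range over $\mathcal X$, which is the discretization $\tilde S$ of Han et al. Let $\ell_i(x)=\{y\in\mathcal X:y_{-i}=x_{-i}\}$ be the set of profiles that agent $i$ can reach from $x$. The loss is

$$f(x)=\sum_{i=1}^n\Big(\max_{y\in\ell_i(x)}u_i(y)-u_i(x)\Big).$$

It vanishes exactly at equilibria, and $f(x)\le\epsilon$ makes $x$ an $\epsilon$-NE.

In round $t$ the learner queries $x^t$ and observes $y_i^t=u_i(x^t)+\xi_i^t$ for each $i$. The noises are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. As in the original analysis, all agents have one fixed prior $\mathcal{GP}(0,k)$. We take $k(x,x)\le1$, which the lemma of Srinivas et al. invoked there also requires.

After $t$ rounds, $u_i$ has posterior mean $\mu_{i,t}$ and standard deviation $\sigma_t$. The latter is the same for all agents and is nonincreasing in $t$. Write $s_t=\sigma_{t-1}(x^t)$.

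The maximum information gain, with repeated queries allowed, is

$$\gamma_T=\max_{z^1,\dots,z^T\in\mathcal X}\tfrac12\log\det\big(I+\sigma^{-2}[k(z^p,z^q)]_{p,q\le T}\big).$$

By the chain rule (Srinivas et al., 2010, Lemma 5.3), the log-determinant of any query sequence equals $\sum_t\log(1+s_t^2/\sigma^2)$. Hence

$$\sum_{t=1}^T\log(1+s_t^2/\sigma^2)\le2\gamma_T.\tag{1}$$

This is the only result we import, apart from elementary facts about Gaussians. An initial design may be added without changing any proof, since it only lowers the variances.

Fix a horizon $T$ and $\delta\in(0,1)$. The parameters of Han et al. are

$$\beta=2\log\frac{n|\mathcal X|T}{\delta},\qquad \hat\gamma_T=n\gamma_T,\qquad \hat C_1=\frac{8(n+1)^2}{\log(1+\sigma^{-2})},\qquad \epsilon_T=\sqrt{\frac{\beta\hat\gamma_T\hat C_1}{T}}.$$

## 4 Algorithms

### 4.1 Confidence Bounds

In round $t$, put $w_t=2\sqrt\beta\,\sigma_{t-1}$, $U_{i,t}=\mu_{i,t-1}+w_t/2$ and $L_{i,t}=\mu_{i,t-1}-w_t/2$. For $x\in R\subseteq\mathcal X$, define

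$$\mathrm{UCB}_t(x,R)=\sum_i\Big(\max_{\ell_i(x)\cap R}U_{i,t}-L_{i,t}(x)\Big),\qquad \mathrm{LCB}_t(x,R)=\sum_i\Big(\max_{\ell_i(x)\cap R}L_{i,t}-U_{i,t}(x)\Big).$$

We omit $R$ when $R=\mathcal X$. The acquisition function $\alpha_t=\mathrm{UCB}_t-\mathrm{LCB}_t$ can be written as

$$\alpha_t(x,R)=n\,w_t(x)+\sum_iW_{i,t}(x,R),\qquad W_{i,t}(x,R)=\max_{\ell_i(x)\cap R}U_{i,t}-\max_{\ell_i(x)\cap R}L_{i,t}\ge0.\tag{2}$$

### 4.2 Search on the Region of Interest

The region of interest is $\hat{\mathcal X}^t=\{x:\mathrm{LCB}_t(x)\le0\}$. ARISE sets $R_t=\hat{\mathcal X}^t$ and queries

$$x^t\in\arg\max_{x\in R_t}\alpha_t(x,R_t).$$

If $R_t$ is empty, we let it query any profile. Han et al. also describe a *hierarchical* form, with $R_t=\hat{\mathcal X}^1\cap\dots\cap\hat{\mathcal X}^t$, and a *global* form, with $R_t=\mathcal X$.

## 5 Theoretical Results

The four assumptions below are those of Han et al. The first is in force throughout.

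**Assumption 1.** The utilities are independent draws from $\mathcal{GP}(0,k)$, independent of the noise.

**Assumption 2.** The utilities take values in $[0,1]$, and $\mathcal X$ contains an equilibrium $x^*$.

This is part of their problem setup. We use the range $[0,1]$ only to dispose of the case $\epsilon_T>n$.

**Assumption 3 (nested intervals).** For all $i$ and $x$, $U_{i,t}(x)$ is nonincreasing and $L_{i,t}(x)$ is nondecreasing over $1\le t\le T$.

**Assumption 4.** For all $i$ and $x\in R_T$, the maxima of $U_{i,T}$ and of $L_{i,T}$ over $\ell_i(x)\cap R_T$ equal their respective maxima over $\ell_i(x)$.

This is the additional hypothesis in their main theorem.

Assumptions 2–4 describe the random game and the random run, so we treat them as events. Each result below says that, outside an event of small probability, its hypotheses imply its conclusion. If the hypotheses hold almost surely, the conclusion holds with the stated probability.

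The first result is deterministic.

**Lemma 1.** *If $x$ maximizes $\alpha_t(\cdot,R)$ over $R$, then*

$$\alpha_t(x,R)\le2n\max_Rw_t\qquad\text{and}\qquad\max_Rw_t\le(n+1)\,w_t(x).$$

Together with (1), it gives the convergence rate without Assumptions 2 and 3.

**Theorem 1.** *Run ARISE or its hierarchical form. With probability at least $1-\delta/2$, if Assumption 4 holds and $R_T\subseteq R_t$ for all $t\le T$, then every $x\in R_T$ satisfies*

$$f(x)\le4n(n+1)\,\sigma\sqrt{\beta\,(e^{2\gamma_T/T}-1)}\le2\sqrt n\,\epsilon_T.$$

The inclusion $R_T\subseteq R_t$ is automatic for the hierarchical form. To remove the factor $2\sqrt n$, we use the fact that Assumption 3 limits the horizon.

**Lemma 2.** *If $T\ge\beta(2\gamma_T+\frac12)$, then for any query rule, the probability that Assumption 3 holds and $s_1,\dots,s_T>0$ is at most $\delta/2$.*

**Theorem 2 (Theorem 2 of Han et al., 2024).** *Run ARISE for $T\ge\beta\hat\gamma_T\hat C_1/\epsilon^2$ rounds. With probability at least $1-\delta$, if Assumptions 2–4 hold, then*

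$$f(x^T)\le\sqrt{\frac{\beta\hat\gamma_T\hat C_1}{T}}\le\epsilon.$$

*The same bound holds at every profile of $R_T$.*

**Remark 1.** When $k(x,x)>0$ for all $x$, every $s_t$ is positive, so Lemma 2 says that long runs rarely have nested intervals. For such horizons Theorem 2 holds because its hypothesis is unlikely, and Theorem 1 is the informative statement. Han et al. remark that nesting could be enforced by intersecting past intervals, following Gotovos et al. (2013). That changes the acquisition function, and we do not analyze the resulting algorithm.

The argument also covers the global form. Let $CI_T=[\min_{\hat{\mathcal X}^T}\mathrm{LCB}_T,\ \min_{\hat{\mathcal X}^T}\mathrm{UCB}_T]$.

**Corollary 1.** *Run the global form. With probability at least $1-\delta$, if $\mathcal X$ contains an equilibrium, then $0\in CI_T$ and $|CI_T|\le2\sqrt n\,\epsilon_T$. If in addition Assumption 3 holds and $\epsilon_T\le n$, then $|CI_T|\le\epsilon_T$.*

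This gives the auxiliary Theorem 1 of Han et al. for every accuracy $\epsilon\le n$. We do not claim their constant in that auxiliary statement for $\epsilon>n$, where the permitted width exceeds the whole range $[0,n]$ of the loss. Theorem 2 has no such restriction.

## 6 Conclusions

ARISE converges because its acquisition function forces it to sample where the posterior variance is nearly largest. This explains the rate without nested confidence intervals or any monotonicity of the acquisition function. Lemma 1 relies on all agents sharing one posterior variance, so agent-specific kernels would need a different argument or a different query rule.

## Appendix A: Proofs

Throughout, write

$$\gamma=\gamma_T,\qquad\lambda=\log(1+\sigma^{-2}),\qquad a=\frac{2\gamma}{T\lambda},\qquad c=\frac{(n+1)^2}{n}\ge\frac92,$$

so that $\epsilon_T^2=4n^2c\beta a$. Each term of the chain rule is at most $\lambda$, so $a\le1$. Also $\beta\ge2\log4$.

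### A.1 Proof of Lemma 1

Drop $t$ and $R$ from the notation. Choose $i$ for which $W=W_i(x)$ is largest, and let $y$ maximize $U_i$ over $\ell_i(x)\cap R$. Then $W\le U_i(y)-L_i(y)=w(y)$. By (2), $\alpha(x)\le nw(x)+nW$, which gives the first claim.

Since $\ell_i(y)=\ell_i(x)$, we have $W_i(y)=W$. Therefore

$$(n+1)W\le nw(y)+W_i(y)\le\alpha(y)\le\alpha(x)\le nw(x)+nW,$$

so $W\le nw(x)$. For every $z\in R$, it follows that $nw(z)\le\alpha(z)\le\alpha(x)\le n(n+1)w(x)$. ∎

### A.2 Proof of Theorem 1

Let $E$ be the event that $L_{i,t}(x)\le u_i(x)\le U_{i,t}(x)$ for all $i$, $x$ and $t\le T$. Given the past, each of these intervals fails with probability at most $\sqrt{2/(\pi\beta)}\,e^{-\beta/2}\le\frac12e^{-\beta/2}$. A union bound gives $\mathbb P(E)\ge1-\delta/2$. On $E$ we have $\mathrm{LCB}_T\le f\le\mathrm{UCB}_T$.

Let $x\in R_T$ and put $m=\max_{R_T}\sigma_{T-1}$. On $E$, use in turn $\mathrm{LCB}_T(x)\le0$, Assumption 4 and the first claim of Lemma 1:

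$$f(x)\le\mathrm{UCB}_T(x)-\mathrm{LCB}_T(x)=\alpha_T(x,R_T)\le4n\sqrt\beta\,m.\tag{3}$$

Variances decrease and $R_T\subseteq R_t$, so the second claim of Lemma 1 gives

$$m\le\max_{R_t}\sigma_{t-1}\le(n+1)s_t\qquad\text{for all }t\le T.\tag{4}$$

By (1), some $t$ has $\log(1+s_t^2/\sigma^2)\le2\gamma/T$. Hence

$$\frac{m^2}{(n+1)^2}\le\sigma^2(e^{2\gamma/T}-1)=\frac{e^{a\lambda}-1}{e^\lambda-1}\le a,\tag{5}$$

where the last step is convexity of the exponential. Substituting (5) into (3) gives both bounds. ∎

### A.3 Proof of Lemma 2

Given the past, $Z_t=(y_1^t-\mu_{1,t-1}(x^t))/\sqrt{s_t^2+\sigma^2}$ is standard normal. The $Z_t$ are therefore independent standard normals.

Put $r_t=\sqrt{1+s_t^2/\sigma^2}$. Observation $t$ moves the posterior mean of $u_1(x^t)$ by $s_t\sqrt{1-r_t^{-2}}\,Z_t$ and lowers its standard deviation from $s_t$ to $s_t/r_t$. For $t<T$, nesting requires the size of this move to be at most $\sqrt\beta\,s_t(1-1/r_t)$. If $s_t>0$, this means

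$$Z_t^2\le\beta\,\frac{r_t-1}{r_t+1}=\beta\tanh\big(\tfrac12\log r_t\big)\le\frac\beta2\log r_t.$$

By (1), the event in the lemma thus implies $\sum_{t<T}Z_t^2\le\beta\gamma/2$. Since $\mathbb E\,e^{-4Z_t^2}=1/3$, Markov's inequality bounds its probability by

$$e^{2\beta\gamma}\,3^{1-T}\le3e^{2\beta\gamma-T}\le3e^{-\beta/2}=\frac{3\delta}{n|\mathcal X|T}\le\frac\delta2.$$

The last step uses $T\ge\beta/2>1$, so that $n|\mathcal X|T\ge8$. ∎

### A.4 Proof of Theorem 2

Work on $E$ and suppose Assumptions 2–4 hold. Then $x^*\in R_T$, so $R_T$ is nonempty and contains $x^T$. Nesting makes $\mathrm{LCB}_t$ nondecreasing in $t$, so $R_T\subseteq R_t$ and (3)–(5) apply.

Since $f\le n$, we may assume $\epsilon_T\le n$, that is, $4c\beta a\le1$. By (3), it suffices to prove $4n\sqrt\beta\,m\le\epsilon_T$, or equivalently

$$m^2\le ca/4.\tag{6}$$

This is clear if $m=0$. Otherwise every $s_t$ is positive by (4). By Lemma 2, after discarding an event of probability at most $\delta/2$, we may assume $T<\beta(2\gamma+\frac12)$.

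*Case $\gamma\le1/9$.* Some profile $z$ has $k(z,z)\ge m^2$. Taking $z^1=\dots=z^T=z$ in the definition of $\gamma$ gives

$$Tm^2/\sigma^2\le e^{2\gamma}-1\le9\gamma/4,$$

where we used convexity and $e^{2/9}<5/4$. Since $\sigma^2\le1/\lambda$, we obtain $m^2\le9a/8\le ca/4$.

*Case $\gamma>1/9$.* Now $T<\frac{13}{2}\beta\gamma$. The inequality $4c\beta a\le1$ gives $a\le\frac14$ and $\lambda\ge8c\beta\gamma/T>16c/13$. As $c>n+2$,

$$e^{3\lambda/4}>e^{0.9(n+2)}\ge16n.$$

The last inequality holds at $n=2$, and its left side more than doubles whenever $n$ increases by one. By (5) and convexity,

$$\frac{m^2}{(n+1)^2}\le\frac{e^{a\lambda}-1}{e^\lambda-1}\le4a\,\frac{e^{\lambda/4}-1}{e^\lambda-1}\le4a\,e^{-3\lambda/4}\le\frac a{4n},$$

which is (6).

The two discarded events have total probability at most $\delta$. Finally, the condition on $T$ is exactly $\epsilon_T\le\epsilon$. ∎

### A.5 Proof of Corollary 1

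On $E$, the set $\hat{\mathcal X}^T$ contains $x^*$ and $\mathrm{UCB}_T\ge f\ge0$, so $0\in CI_T$. Let $x$ attain the left endpoint of $CI_T$, and put $m=\max_{\mathcal X}\sigma_{T-1}$. By Lemma 1,

$$|CI_T|\le\alpha_T(x,\mathcal X)\le4n\sqrt\beta\,m.$$

With $R_t=\mathcal X$, inequalities (4) and (5) always hold, which gives the first bound. The derivation of (6) used only (4), (5), Assumption 3 and $\epsilon_T\le n$, outside an event of probability at most $\delta/2$. It therefore gives the second bound. ∎
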